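# A Sharp Hölder Threshold for Stopping Nussbaum Gain Drift with a Disturbance Observer

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks whether a disturbance observer can keep a Nussbaum gain bounded when its update law has no leakage or dead zone. The plant is an integrator chain with an unknown matched nonlinearity and an unknown control coefficient. The disturbances and their first $m\ge1$ derivatives have unknown bounds. One Nussbaum gain acts on a filtered tracking error subject to a time-varying constraint, and the rest of the controller is an arbitrary continuous finite-dimensional compensator. For every locally Lipschitz Nussbaum function, we prove that some compensator of Hölder exponent $\gamma$ (locally in the state, uniformly in time) keeps all signals bounded for all such plants and disturbances if and only if $\gamma\le m/(m+1)$. A first-order observer attains the threshold. Above it, a random train of smooth, vanishing pulses defeats each compensator almost surely on a suitable linear plant. For disturbances of bounded amplitude and rate the threshold is $1/2$, which excludes every Lipschitz observer.

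## I. Introduction

Controllers for uncertain plants must often respect constraints without knowing the sign of the control coefficient. A common solution combines a Barrier Lyapunov Function (BLF) [2] with a Nussbaum gain [3], in the form

$$u=\mathcal N(\zeta)\alpha,\qquad \dot\zeta=\mathcal Q\alpha .$$

Here $\mathcal Q$ is the derivative of the Lyapunov function with respect to the error, and $\alpha$ collects the feedback terms and estimates. With a quadratic Lyapunov function, this is the structure used in [4], [5]. In [1], Mishra and Verma put a neural network (NN) and a disturbance observer into $\alpha$. They claim that all signals stay bounded under disturbances of bounded amplitude and rate.

Small disturbances are known to make particular adaptive laws drift [6], and the classical Nussbaum controller is not robust to unmodelled dynamics [7]. The closest earlier work is that of Psillakis [8]. He showed by an example that the usual Nussbaum lemma does not give boundedness on an infinite horizon, and he restored boundedness with a hysteretic dead zone and resetting. Dead zones also prevent drift in $\lambda$-tracking [9] and in deadzone-adapted disturbance suppression [10], [11]. Funnel control [12] dispenses with the update law.

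These remedies change or remove the equation for $\zeta$. The design in [1] suggests another possibility. Once $\alpha$ contains a disturbance estimate, $\mathcal Q\alpha$ can be negative, so a good observer might pull $\zeta$ back by itself. To our knowledge, it has not been asked whether any observer can do so. We answer this question as follows.

1. For the single-gain loop of Section II, we determine exactly which moduli of continuity allow a compensator to keep all signals bounded. The negative half excludes every compensator that is too regular, whatever its dimension or structure.
2. We construct a continuous first-order observer at the critical regularity. It leaves the update law unchanged and uses no bounds on the plant or the disturbances.
3. We show that a Lipschitz version of this observer succeeds whenever the disturbances, reference and constraint have a common period. Constant or periodic test signals therefore cannot reveal the general obstruction.

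Section II formulates the problem and gives two lemmas. Section III constructs the disturbance that causes drift, and Section IV designs and analyses the observer. Section V states the main theorem. Section VI examines the controller of [1], and Section VII concludes.

## II. System Description and Problem Statement

As in [1], the plant is

$$
\dot x_i=x_{i+1}+d_i(t)\quad(i<n),\qquad
\dot x_n=f(x)+\beta u+d_n(t),\qquad y=x_1, \tag{1}
$$

with measured state and desired output $y_d$. Let $W^k$ denote the Sobolev space $W^{k,\infty}(0,\infty)$. Fix an integer $m\ge1$ and put $\gamma_m=m/(m+1)$.

*Assumption 1:* The function $f$ is smooth and $\beta$ is a nonzero constant. Both are unknown.

*Assumption 2:* Each $d_i$ belongs to $W^m$, with unknown norm. The case $m=1$ is Assumption 2 of [1].

*Assumption 3:* The known reference and constraint satisfy $y_d\in W^{n+m}$, $\psi\in W^{m+1}$ and $\inf\psi>0$.

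*Definition 1 [3]:* A locally Lipschitz function $\mathcal N:\mathbb R\to\mathbb R$ is a *Nussbaum function* if $\zeta^{-1}\int_0^\zeta\mathcal N$ has upper limit $+\infty$ and lower limit $-\infty$ as $\zeta\to+\infty$.

Fix a Hurwitz polynomial $\sum_{i=1}^n c_i\lambda^{i-1}$ with $c_n=1$, and set

$$
\tilde x_i=x_i-y_d^{(i-1)},\qquad z=\sum_{i=1}^n c_i\tilde x_i,\qquad s=\frac z\psi . \tag{2}
$$

For $n=1$, $z$ is the tracking error. With $E=(\tilde x_1,\dots,\tilde x_{n-1})^T$ and $\bar d=(d_1,\dots,d_{n-1})^T$,

$$
\dot E=AE+Bz+\bar d,\qquad \dot z=\beta u+\phi(t,x), \tag{3}
$$

where $A$ is a Hurwitz companion matrix, $B=(0,\dots,0,1)^T$, and

$$
\phi(t,x)=f(x)+\sum_{i<n}c_ix_{i+1}+\sum_{i\le n}c_i\big(d_i-y_d^{(i)}\big).
$$

The constraint is $|z|<\psi(t)$. Its BLF and the derivative of the BLF in $z$ are

$$
\mathcal L(s)=\frac12\log\frac1{1-s^2},\qquad \mathcal Q=\frac z{\psi^2-z^2}. \tag{4}
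$$

We study the loop

$$
u=\mathcal N(\zeta)\alpha,\qquad \dot\zeta=\mathcal Q\alpha. \tag{5}
$$

*Definition 2:* A *compensator* consists of continuous maps

$$
\alpha=\alpha(t,X),\qquad \dot\xi=\Phi(t,X),\qquad X=(s,E,\zeta,\xi)\in\mathcal O, \tag{6}
$$

and initial values for $\zeta$ and $\xi$. Here $\xi$ has any finite dimension and $\mathcal O$ is an open subset of $\{|s|<1\}$. A plant state $x(0)$ is *admissible* if $X(0)\in\mathcal O$. At least one must be admissible.

A *modulus* is a nondecreasing function $\omega$ with $\omega(r)\ge r$. The compensator *has modulus* $\omega$ if, on each compact $K\subset\mathcal O$ and uniformly in $t\ge0$, the pair $(\alpha,\Phi)$ is bounded and

$$
|(\alpha,\Phi)(t,X)-(\alpha,\Phi)(t,X')|\le C_K\,\omega(|X-X'|).
$$

Hölder exponent $\gamma\in(0,1]$ means $\omega(r)=r+r^\gamma$.

*Definition 3:* A maximal solution is *bounded* if it stays in a compact subset of $\mathcal O$. A compensator is *robust* if every maximal solution from every admissible state is bounded, for all plants and disturbances satisfying Assumptions 1 and 2.

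A bounded solution exists for all time, satisfies $\sup|z|/\psi<1$, and has bounded $x,u,\alpha,\zeta,\xi$. If $\mathcal O=\{|s|<1\}$, boundedness means exactly that $x,\zeta,\xi$ and $\mathcal L$ are bounded. Uniqueness of solutions is not assumed.

*Problem Statement:* Determine the moduli $\omega$ for which a robust compensator exists.

*Remark 1:* For $n=1$, the constraint on $z$ enforces $|x_1|<\Psi_1(t)$ whenever $\psi\le\Psi_1-|y_d|$. For $n\ge2$, it confines the state to the tube determined by (3). We make no claim about arbitrary constraints on the individual states.

The analysis uses the notation

$$
a=\frac\alpha\psi,\quad q(s)=\frac s{1-s^2},\quad g=-\beta\mathcal N,\quad U(\zeta)=\int_0^\zeta g,\quad w=\frac{\phi-s\dot\psi}\psi .
$$

Equations (3)–(5) then give

$$
\dot s=-g(\zeta)a+w,\qquad \dot\zeta=q(s)a. \tag{7}
$$

The first lemma is the barrier form of the classical first integral of a Nussbaum loop [13].

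*Lemma 1:* For every compensator, $H=\mathcal L(s)+U(\zeta)$ satisfies

$$
\dot H=q(s)w. \tag{8}
$$

*Proof:* Use (7) and $\mathcal L'=q$. The terms containing $a$ cancel. ∎

Thus a compensator can lower $H$ only by making $s$ and $w$ have opposite signs.

The second lemma is an inequality of Gagliardo–Nirenberg type. Its proof follows the maximal function method of [14].

*Lemma 2:* Let $w_0\in W^m$. Suppose either that $\gamma=\gamma_m$, or that $\gamma=1$ and $w_0$ is periodic. Put $p=1+1/\gamma$. If $w_0=\dot Y+v$ on a compact interval $I$, with $Y$ absolutely continuous and $|Y|\le M$, then

$$
\|w_0\|\le C\big(1+\|v\|+\big\||Y|^\gamma\big\|\big). \tag{9}
$$

The norms are those of $L^p(I)$, and $C$ depends only on $m,w_0,M$.

*Proof:* Let $\gamma=\gamma_m$. Choose $\kappa\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,m-1$. Suppose $[t,t+1]\subset I$ and $0<\lambda\le1$. By Taylor's formula, $w_0(t)$ differs from $\int\kappa(\tau)w_0(t+\lambda\tau)\,d\tau$ by at most $C\lambda^m$. Substituting $w_0=\dot Y+v$ and integrating by parts gives

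$$
|w_0(t)|\le C\big(\lambda^m+\lambda^{-1}\mathcal MY(t)+\mathcal Mv(t)\big).
$$

Here $\mathcal M$ is the Hardy–Littlewood maximal operator, and $Y,v$ are extended by zero. Take $\lambda=(\mathcal MY(t)/M)^{1/(m+1)}$, or let $\lambda\to0$ if $\mathcal MY(t)=0$. Then

$$
|w_0(t)|\le C\big((\mathcal MY(t))^\gamma+\mathcal Mv(t)\big).
$$

The operator $\mathcal M$ is bounded on $L^r(\mathbb R)$ for every $r>1$ [15]. Apply this with $r=p\gamma=1+\gamma$ and with $r=p$. The remaining part of $I$ has length at most one and contributes a constant.

Now let $\gamma=1$, so $p=2$. If $w_0\equiv0$ there is nothing to prove. Otherwise periodicity gives $\|\dot w_0\|\le C|I|^{1/2}\le C(1+\|w_0\|)$. Integration by parts yields

$$
\|w_0\|^2=\int_I(\dot Y+v)w_0\le C+C(\|Y\|+\|v\|)(1+\|w_0\|),
$$

which implies (9). ∎

## III. A Disturbance That Causes Drift

Throughout this section, suppose that

$$
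\liminf_{r\downarrow0}\frac{\omega(r)}{r^{\gamma_m}}=0. \tag{10}
$$

Let $r\to0$ along a sequence on which $\theta=\omega(r)/r^{\gamma_m}\to0$, with $r,\theta\le1$. Put $T=r^{1/(m+1)}\theta^{-1/2}$. Then

$$
r\le T\le T\omega(r)/r=\theta^{1/2},\qquad r/T^{m+1}=\theta^{(m+1)/2}.
$$

Repeating each pair $(r,T)$ exactly $\lceil r^{-2}\rceil$ times gives sequences $r_j,T_j\to0$ such that

$$
\frac{T_j\omega(r_j)}{r_j}\to0,\qquad \frac{r_j}{T_j^{m+1}}\to0,\qquad \sum_jr_j^2=\infty. \tag{11}
$$

In particular, $\tau_j=\sum_{i<j}T_i\to\infty$.

Fix $P\in C_c^\infty(0,1)$ with $P\ge0$ and $\int P=1$. Let $\sigma_j=\pm1$ be independent fair signs, and define

$$
P_j(t)=\frac{r_j}{4T_j}P\Big(\frac{t-\tau_j}{T_j}\Big),\qquad \delta=\sum_j\sigma_jP_j. \tag{12}
$$

Every realization of $\delta$ is smooth and tends to zero together with its first $m$ derivatives. Discarding finitely many pairs $(r_j,T_j)$ makes its $W^m$ norm as small as desired. For Lipschitz compensators we may instead take $T=1/\log(1/r)$ with $r$ small. Then (11) still holds, and every derivative of $\delta$ tends to zero.

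With $\rho=\max\{0,\sup\dot\psi/\psi\}$, choose the linear plant and the disturbances

$$
\begin{aligned}
f(x)&=\rho\sum_{i\le n}c_ix_i-\sum_{i<n}c_ix_{i+1},\qquad \bar d=0,\\
d_n&=\sum_{i\le n}c_i\big(y_d^{(i)}-\rho y_d^{(i-1)}\big)+\psi\delta .
\end{aligned} \tag{13}
$$

These satisfy Assumptions 1 and 2 for any $\beta\ne0$. They give $w=(\rho-\dot\psi/\psi)s+\delta$. For any compensator with modulus $\omega$, the closed loop therefore satisfies

$$
\dot X=\mathcal F(t,X)+\delta(t)\mathbf e_1,\qquad \dot H\ge q(s)\delta. \tag{14}
$$

Here $\mathbf e_1$ is the $s$ direction. The field $\mathcal F$ does not depend on the signs. On compact sets it is bounded and has modulus $\omega$, uniformly in $t$.

We now compare a pulse with its negative. Such comparisons are standard in worst-case lower bounds; see, for example, [16]. Here we apply one to the energy $H$.

*Lemma 3:* Let $K\subset\mathcal O$ be compact, and let $K'\subset\mathcal O$ be a compact neighbourhood of $K$. There is $j_0$ with the following property. For $j\ge j_0$, let $X^\pm$ be any solutions driven by $\pm P_j$ from the same point of $K$ at time $\tau_j$. Both continue to $\tau_{j+1}$ within $K'$, and the increments of $H$ satisfy

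$$
\Delta H^++\Delta H^-\ge r_j^2/32. \tag{15}
$$

*Proof:* While a solution is in $K'$, its displacement is at most $CT_j+r_j/4$. This tends to zero, which proves the first assertion.

Put $\Pi(t)=\int_{\tau_j}^tP_j$ and $D=X^+-X^-$. As long as $|D|\le r_j$,

$$
|D-2\Pi\mathbf e_1|\le CT_j\omega(r_j)=o(r_j),
$$

uniformly in the starting point. Since $0\le2\Pi\le r_j/2$, this holds on the whole interval for large $j$. On the relevant range of $s$ we have $1\le q'\le C$, so $q(s^+)-q(s^-)\ge2\Pi-o(r_j)$. By (14),

$$
\Delta H^++\Delta H^-\ge\int_{\tau_j}^{\tau_{j+1}}\big(2\Pi-o(r_j)\big)\dot\Pi\,dt=\frac{r_j^2}{16}-o(r_j^2).\qquad∎
$$

## IV. Robust Adaptive Controller Design

### A. Disturbance Observer

We first choose a scale function that depends only on $\mathcal N$. Let $h:\mathbb R\to(0,1/4]$ be nonincreasing and $1$-Lipschitz, with these properties:

- $h(\zeta)\to0$ as $\zeta\to+\infty$;
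- $h$ is constant on every interval on which $|\mathcal N|>1$;
- $|\mathcal N(\zeta')-\mathcal N(\zeta)|\le1$ whenever $0\le\zeta\le\zeta'\le\zeta+h(\zeta)$.

Such a function exists. Since $\mathcal N$ has arbitrarily large zeros, there are disjoint intervals $[p_j,p_j+l_j]$, with $l_j>0$ and $0<p_j\uparrow\infty$, on which $|\mathcal N|\le1$. Let $\Lambda_j\ge4$ be a Lipschitz constant of $\mathcal N$ on $[0,p_j+l_j+1]$. Choose $h_j\downarrow0$ with $0<h_j\le\min\{l_j,1/\Lambda_j\}$. Let $h$ fall linearly from $h_j$ to $h_{j+1}$ across the $j$th interval, and keep it constant on each complementary interval.

Write $\operatorname{sig}^\gamma(v)=|v|^\gamma\operatorname{sgn}v$. Let $\operatorname{sat}$ denote projection onto $[-1,1]$ and $\chi$ projection onto $[0,1]$. The observer is

$$
\dot\eta=\operatorname{sat}(a)-b,\qquad b=\operatorname{sig}^\gamma(\eta),\qquad \eta(0)=0. \tag{16}
$$

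Since $ga=w-\dot s$, the output $b$ serves as an estimate of $w/g$ when $g$ is large.

### B. Controller Design and Stability Analysis

Apply (5) with $\zeta(0)=0$, $\mathcal O=\{|s|<1\}$ and

$$
e=s+\chi(\zeta)h(\zeta)\eta,\qquad a=\operatorname{sig}^\gamma\!\Big(\frac e{h(\zeta)^2}\Big),\qquad \alpha=\psi a. \tag{17}
$$

This compensator has Hölder exponent $\gamma$. The idea is to overcompensate slightly. At high gain, $s$ is driven towards $-h\eta$, which opposes the estimated disturbance, as Lemma 1 requires.

We treat two cases together: $\gamma=\gamma_m$, and $\gamma=1$ with $d,y_d,\psi$ having a common period. Fix a plant, a disturbance and a maximal solution on $[0,t_f)$. Constants $C$ may depend on these data, but not on the number $R$ introduced in Step 2.

*Step 1 (A priori bounds):* By (16), $|\eta|\le1$ and $|\dot\eta|\le2$. For $\zeta\le0$ we have $e=s$ and hence $\dot\zeta\ge0$. Thus $\zeta\ge0$ throughout. Since $|s|<1$ and $A$ is Hurwitz, $E$ and $x$ are bounded. Consequently $|w|\le\bar w$ for some constant $\bar w$.

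Let $E^0$ solve $\dot E^0=AE^0+\bar d$. In the periodic case take the periodic solution. Let $x^0$ be the plant state with coordinates $(s,E)=(0,E^0)$, and put $w_0=\phi(t,x^0)/\psi$. Assumptions 1–3 give $w_0\in W^m$, and $w_0$ is periodic in the periodic case.

We have $|w-w_0|\le C(|s|+|E-E^0|)$. The difference $E-E^0$ is bounded and solves a stable linear system driven by $\psi s$. With $p=1+1/\gamma\ge2$, Young's convolution inequality gives

$$
\|w-w_0\|_{L^p(I)}\le C\big(1+\|s\|_{L^p(I)}\big), \tag{18}
$$

uniformly over compact intervals $I\subset[0,t_f)$.

Finally, if $|s|\ge2h(\zeta)$, then $e$ has the sign of $s$ and $|e|\ge h(\zeta)$, so $|a|\ge1$. By (7) and (8),

$$
|s|\ge2h(\zeta)\quad\Longrightarrow\quad \dot\zeta\ge|q(s)|>0,\qquad \dot H\le\bar w\,\dot\zeta. \tag{19}
$$

*Step 2 (An interval that $\zeta$ would have to cross):* Suppose $\zeta$ is unbounded, and let $R$ be large. By Definition 1, $U(\zeta)-R\zeta$ is unbounded above for either sign of $\beta$. Let $\zeta_*>R$ be the first point at which it exceeds its maximum over $[0,R]$ by one. Then

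$$
U(\zeta_*)-U(\zeta)\ge R(\zeta_*-\zeta),\qquad 0\le\zeta\le\zeta_*. \tag{20}
$$

Put $G=g(\zeta_*)$, $h_*=h(\zeta_*)$ and $J=[\zeta_*,\zeta_*+h_*]$. By (20), $G\ge R$. Also $h_*\to0$ as $R\to\infty$. On $J$ we have $|g-G|\le|\beta|$. For large $R$ it follows that $|\mathcal N|>1$, $h=h_*$ and $\chi=1$ on $J$.

There is a time interval $[t_1,t_3]$ during which $\zeta$ stays in $J$ and passes from its left end to its right end. Hence

$$
\frac1{h_*}\int_{t_1}^{t_3}q(s)a\,dt=1. \tag{21}
$$

Steps 3–6 contradict (21) for large $R$.

*Step 3 (The error is small during the crossing):* We claim that $|s|\le2h_*$ on $[t_1,t_3]$. Suppose this fails at time $t$. Take the smallest $t_0\ge0$ such that $|s|>2h(\zeta)$ on $(t_0,t]$. By (19), $\Delta=\zeta(t)-\zeta(t_0)>0$. Combining (19), (20) and $g\ge R-|\beta|$ on $J$ gives

$$
\mathcal L(s(t))\le\mathcal L(s(t_0))-(R-|\beta|-\bar w)\Delta.
$$

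If $t_0>0$, then $|s(t_0)|=2h(\zeta(t_0))\le\min\{1/2,\,2h_*+2\Delta\}$. If $t_0=0$, then $\Delta\ge R\ge1$. In both cases $\mathcal L(s(t_0))\le\mathcal L(2h_*)+C\Delta$. For large $R$ we obtain $\mathcal L(s(t))\le\mathcal L(2h_*)$, a contradiction.

In particular, $|q(s)|\le3h_*$ and $|e|\le1$ on $[t_1,t_3]$.

*Step 4 (The transient):* On $[t_1,t_3]$ we have $\dot e=-ga+w+h_*\dot\eta$. Thus, almost everywhere,

$$
\frac d{dt}|e|\le-\frac G2|a|+\bar w+1, \tag{22}
$$

and so $\int_{t_1}^t|a|\le C(1+t-t_1)/G$. Put $t_2=t_1+1+\log G$. The interval $[t_1,\min\{t_2,t_3\}]$ contributes $O(G^{-1}\log G)$ to (21). Therefore $t_3>t_2$ for large $R$.

The same integral bound gives a time in $[t_1,t_1+1]$ at which $|a|\le C/G$. Enlarge $C$ so that $C\ge2(\bar w+1)$. The bound then persists until $t_3$ by (22), because $|a|$ is an increasing function of $|e|$.

The saturation is therefore inactive after $t_1+1$. Since $|b|\ge|\eta|$, we get $\frac d{dt}|\eta|\le-|\eta|+C/G$ from that time on. On $I=[t_2,t_3]$ we conclude that

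$$
\begin{gathered}
|a|,|\eta|\le C/G,\qquad \dot\eta=a-b,\\
|e|=h_*^2|a|^{p-1},\qquad |\eta|=|b|^{p-1},\qquad |s|\le|a|+|b|.
\end{gathered} \tag{23}
$$

*Step 5 (The estimate controls the input):* All norms are now those of $L^p(I)$. Multiply

$$
\dot e=-(g-h_*)a+w-h_*b
$$

by $e/h_*^2=\operatorname{sig}^{p-1}(a)$ and integrate. Hölder's inequality gives

$$
\frac G2\|a\|^p\le\frac{e(t_2)^2}{2h_*^2}+(\|w\|+\|b\|)\|a\|^{p-1}.
$$

The first term on the right is at most $CG^{-p}$, by (23) and $2(p-1)\ge p$. Multiplying by $G^{p-1}$, we find $G\|a\|\le C(1+\|w\|+\|b\|)$. By (18) and (23),

$$
G\|a\|\le C\big(1+\|w_0\|+\|a\|+\|b\|\big). \tag{24}
$$

Next put $Y=s+G\eta=e+(G-h_*)\eta$. Equations (7) and (23) give

$$
w_0=\dot Y+v,\qquad v=Gb+(g-G)a+(w_0-w),
$$

together with $|Y|\le C$ and $|Y|^\gamma\le|a|+G|b|$. Lemma 2 and (18) yield

$$
\|w_0\|\le C\big(1+\|a\|+G\|b\|\big).
$$

Insert this in (24) and absorb the term $C\|a\|$. For large $R$,

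$$
\|a\|\le C\big(G^{-1}+\|b\|\big). \tag{25}
$$

*Step 6 (The crossing is impossible):* On $[-1/2,1/2]$, the function $q$ is odd, $1\le q'\le3$, and $\mathcal L(s)\le s^2$. Since $s=e-h_*\eta$ and $a=\dot\eta+b$ on $I$,

$$
\begin{aligned}
q(s)a&\le-q(h_*\eta)(\dot\eta+b)+3|e||a|\\
&\le-\frac1{h_*}\frac d{dt}\mathcal L(h_*\eta)-h_*|b|^p+3h_*^2|a|^p.
\end{aligned}
$$

Integrating and using (23) and (25), we obtain

$$
\frac1{h_*}\int_Iq(s)a\,dt\le\eta(t_2)^2-\|b\|^p+3h_*\|a\|^p\le\frac C{G^2}-(1-Ch_*)\|b\|^p.
$$

For large $R$ we have $Ch_*<1$. Adding the contribution from Step 4, the left side of (21) is at most $CG^{-1}\log G<1$. This contradiction proves that $\zeta$ is bounded.

*Step 7 (The barrier):* By (19), $\mathcal L(s)+U(\zeta)-\bar w\zeta$ does not increase while $|s|\ge1/2$. Hence $\mathcal L(s)$ is at most $\max\{\mathcal L(s(0)),\mathcal L(1/2)\}$ plus the oscillation of $U(\zeta)-\bar w\zeta$ over the bounded range of $\zeta$. The solution therefore stays in a compact subset of $\mathcal O$, and $t_f=\infty$.

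## V. Boundedness and Drift

**Theorem 1:** Consider (1) in the loop (5), under Assumptions 1–3, with any $n,m\ge1$ and any locally Lipschitz Nussbaum function. A robust compensator with modulus $\omega$ exists if and only if

$$
\liminf_{r\downarrow0}\frac{\omega(r)}{r^{m/(m+1)}}>0. \tag{26}
$$

In particular, one with Hölder exponent $\gamma$ exists if and only if $\gamma\le m/(m+1)$. Moreover:

i) The compensator (16), (17) with $\gamma=m/(m+1)$ is robust. Every initial state with $|z(0)|<\psi(0)$ is admissible.

ii) Suppose (26) fails. Take the plant and disturbance (12), (13), any $\beta\ne0$, any compensator with modulus $\omega$, and any $X(0)\in\mathcal O$. For almost every sign sequence, some maximal solution is not bounded. For a Lipschitz compensator, this is the unique solution.

iii) The Lipschitz compensator (16), (17) with $\gamma=1$ gives a bounded solution whenever $|z(0)|<\psi(0)$ and $d,y_d,\psi$ have a common period. The period need not be known.

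**Proof i).** This is the case $\gamma=\gamma_m$ of Steps 1–7. If (26) holds, then $r+r^{\gamma_m}\le C\omega(r)$ on each bounded range of $r$. The compensator then has modulus $\omega$, which proves sufficiency.

**Proof ii).** We first select solutions without anticipating the signs. Inductively, for each finite word $(\sigma_1,\dots,\sigma_j)$, continue the solution selected for its prefix to time $\tau_{j+1}$, or until it ceases to exist. This assigns a maximal solution to every sign sequence.

Fix a compact $K\subset\mathcal O$, and take $K'$ and $j_0$ from Lemma 3. Let $\mathcal A_j$ be the event that the solution exists up to $\tau_j$ and $X(\tau_i)\in K$ for all $i\le j$. These events decrease. Both $\mathcal A_j$ and $X(\tau_j)$ depend only on $\sigma_1,\dots,\sigma_{j-1}$.

For every $k\ge j_0$, the sum

$$
\sum_{j=j_0}^k\mathbf 1_{\mathcal A_j}\big[H(X(\tau_{j+1}))-H(X(\tau_j))\big]
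$$

telescopes and is at most $2\max_{K'}|H|$. Taking expectations and using (15) gives

$$
\frac1{64}\sum_{j\ge j_0}r_j^2\,\mathbb P(\mathcal A_j)\le2\max_{K'}|H|.
$$

Since $\sum r_j^2=\infty$, we have $\mathbb P(\bigcap_j\mathcal A_j)=0$. Thus the solution leaves $K$ almost surely. Applying this to a countable compact exhaustion of $\mathcal O$ proves ii), and with it the necessity of (26).

**Proof iii).** This is the case $\gamma=1$ of Steps 1–7. ∎

*Remark 2:* The proof of ii) also applies to the quadratic law $\dot\zeta=z\alpha$. Take $\psi=1$, $q(s)=s$ and $\mathcal L=s^2/2$, and let $s$ range over $\mathbb R$.

*Remark 3:* Part ii) allows leakage and dead zones inside $\alpha$ and $\Phi$. It does not cover changes to the update law in (5), so it is consistent with [8]–[12]. Nor does it cover terms such as $z/\sqrt{z^2+e^{-t}}$, whose continuity in $z$ is not uniform in time.

## VI. Examples and Discussion

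Both examples concern the controller of [1], with $\mathcal N(\zeta)=\zeta^2\cos\zeta$. We take $m=1$, $f=0$, $\beta=1$ and $y_d=0$, so the ideal NN weights and the approximation error are zero.

*Example 1 (First order):* Let $n=1$ and let $\psi$ be nonincreasing. Then (13) is the plant $\dot x=u+\psi\delta$. The controller of [1] has the form (5), with

$$
\alpha=kz+\hat\varepsilon+\frac{\mathcal Q}2-\frac{\dot\psi}\psi z+\hat\theta^T\varphi(x)+\frac{k_\varepsilon^4}{8\mathcal Q}.
$$

Here $\hat\varepsilon$ is the disturbance estimate and $\hat\theta^T\varphi$ is the NN output. With the observer and weight equations, this is a Lipschitz compensator on $\{0<|s|<1\}$.

If $\zeta,\hat\varepsilon,\hat\theta,\mathcal Q$ and $\alpha$ were all bounded, then $1/\mathcal Q$ would be bounded too, and the solution would stay in a compact subset of this domain. By Theorem 1 ii), one of these signals is almost surely unbounded. This holds for any gains and any initial state in the domain.

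The lumped disturbance of [1] equals $\psi\delta$, so its Assumption 6 (bounded amplitude and rate) is satisfied. The boundedness claim in [1, Theorem 1] therefore fails as stated. Deleting the singular term does not repair it, since the compensator remains Lipschitz.

*Example 2 (Higher order):* For $n\ge2$, the design of [1] uses a Nussbaum gain in every step. It lies outside (5), but a direct construction also gives drift. Take constant error constraints and zero initial values. Delete the term in $1/\mathcal Q_n$, which is undefined at this state.

Write $\ell$ for the first observer gain and $\nu$ for its state. When $x_2$ equals the virtual control $v_1$, the first step of that design reads

$$
\begin{gathered}
\alpha_1=(k_1+\ell)x_1+\mathcal Q_1+\nu,\qquad v_1=\mathcal N(\zeta_1)\alpha_1,\\
\dot\zeta_1=\mathcal Q_1\alpha_1,\qquad \dot\nu=-\ell(v_1+\nu+\ell x_1),
\end{gathered}
$$

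where $\mathcal Q_1=x_1/(\psi_1^2-x_1^2)$ and $k_1,\ell>0$. Prescribe a small smooth $x_1(t)$ with $x_1(0)=0$, and solve these equations. Set $d_1=\dot x_1-v_1$, $d_2=\dot v_1$ and all other $d_i=0$. This gives a closed-loop solution in which $x_2=v_1$, all later steps stay at rest, and $u=0$. The lumped disturbances of [1] are $d_1,0,\dots,0$.

Suppose that $x_1=\nu=0$ and $\zeta_1\in[j,j+1]$ at some time, which we relabel as zero. For $L^2$-orthonormal $S_1,S_2\in C_c^\infty(0,1)$ and $T\le1$, use the pulse

$$
x_1(t)=\mu\big(S_1(t/T)\cos\vartheta+S_2(t/T)\sin\vartheta\big).
$$

For small $\mu$, Gronwall's inequality gives $|\nu|\le C_j\mu T$ on $[0,T]$, and $\zeta_1$ changes by less than one. Replacing $\vartheta$ by $\vartheta+\pi$ reverses $x_1$ and $\nu$ and preserves $\zeta_1$. By continuity, some $\vartheta$ gives $\nu(T)=0$. For that pulse,

$$
\zeta_1(T)-\zeta_1(0)\ge\frac{k_1+\ell}{\psi_1^2}\mu^2T-C_j\mu^2T^2.
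$$

Choose $T$ so that the right side is positive, and then choose $\mu$ small, both depending only on $j$. Finitely many pulses, separated by unit pauses, carry $\zeta_1$ past $j+1$. For fixed $j$ and $T$, the signals $x,d,\dot d$ are $O(\mu)$. Repeating over $j$ gives $\zeta_1\to\infty$, while $x,d,\dot d$ remain arbitrarily small and tend to zero.

## VII. Conclusion

For the single-gain Nussbaum loop (5), a continuous observer can prevent drift under all disturbances in $W^m$ without any change to the update law. Hölder exponents up to $m/(m+1)$ permit this, and no larger exponent does. Under the disturbance assumption of [1], a square-root observer succeeds and every Lipschitz compensator fails. The positive result assumes exact state measurement. Its bounds depend on the plant, the disturbance and the initial state, and we have not attempted to make them small.
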